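\documentclass[aps,prb,onecolumn,amsmath,amssymb,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{A vanishing residual explains the centroid rule of networks trained on heavily corrupted inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier can generalize even when each of its training inputs is almost entirely noise. Tahmassebpur, Bhuiyan, Kim, and Lesser explained this for infinitely wide multi-layer perceptrons: to leading order, each logit is a constant, plus a Gaussian fluctuation, plus a multiple of the overlap between the test point and a centered class centroid. Their derivation follows the perturbation through every layer. We give a short proof that needs no layerwise response calculation. We write the logit exactly in terms of a residual vector that vanishes at pure noise. The mean of the linearized residual gives the centroid term, and its exchangeability gives the size of the fluctuation. The sign of the centroid coefficient follows from positive semidefiniteness of the kernel on antipodal inputs. The proof covers every depth, treats additive and replacement noise together, applies directly to nonsmooth activations such as ReLU, and bounds the remainder.
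\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Training data are often labeled correctly but measured badly. Mild input noise is known to act as a regularizer~\cite{bishop}, and feature corruption can be averaged into the training loss~\cite{maaten}. Tahmassebpur, Bhuiyan, Kim, and Lesser~\cite{source} studied the extreme in which only a small fraction $\eps$ of each training input survives. Using the neural tangent kernel (NTK)~\cite{jacot}, they found that a wide multi-layer perceptron (MLP) of any depth then acts as a centroid classifier~\cite{tibshirani} on a Gaussian background.

Their derivation, in Appendices C and D of Ref.~\cite{source}, has three parts. Price's theorem is used to linearize the layer recursion, which is then solved in terms of six families of response coefficients. The variance of the output is assembled from ten covariance contractions. The sign of the centroid term comes from a Hermite expansion and an induction over layers. Section III\,D of the same work gives a shorter argument based on permutation symmetry. That argument concerns a simplified perturbation, leaves out the fluctuations, and still uses the linearized recursion and the Hermite expansion.

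Related mechanisms appear in high-dimensional statistics. Hall, Marron, and Neeman~\cite{hall} showed that a fixed number of high-dimensional samples lie near the vertices of a regular simplex. El Karoui~\cite{karoui1,karoui2} analyzed kernel matrices, including those of signal-plus-noise data, by expanding them entry by entry. Liao and Couillet~\cite{liao} split the output of a regularized kernel classifier on a Gaussian mixture into a constant, a fluctuation, and an informative term. These works do not contain the result of Ref.~\cite{source}, but they suggest treating the kernel as a single smooth function.

Here we prove the result in that way. Three observations replace the three calculations above.
\begin{enumerate}
\item After the pure-noise regression weights are subtracted, the logit is linear in a residual that vanishes at pure noise. At first order the inverse kernel therefore need not be expanded, and only one derivative of the NTK needs a name.
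\item An exchangeable random vector has only two covariance parameters. This fixes the scale of the fluctuation without any contraction being evaluated.
\item Positive semidefiniteness, tested on equiangular inputs and their negatives, fixes the sign at all depths at once.
\end{enumerate}
We take the expansion point and its permutation symmetry from Ref.~\cite{source}. The linearization is an instance of the delta method~\cite{vaart}. The third observation adapts the classical proof that an infinite exchangeable sequence cannot be negatively correlated~\cite{aldous}. Its conclusion is a special case of Schoenberg's theorem~\cite{schoenberg}, which is familiar for neural kernels~\cite{daniely,yang} and which we do not use.

Section~\ref{sec:setup} defines the model. Section~\ref{sec:analytics} states and proves the centroid rule, and Sec.~\ref{sec:discussion} discusses its scope. Appendix~\ref{app:kernel} proves the one lemma we need about the network. Appendix~\ref{app:errors} matches our remainder to the individual error terms listed in Ref.~\cite{source}.

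\section{Feature corruption models and kernel predictor}\label{sec:setup}

\subsection{Corruption models and setup}

There are $N$ clean training inputs $x_\alpha\in\mathbb R^d$, divided into $C\ge2$ classes of $n=N/C$ examples each, and a clean test input $x_*$. Greek indices run over the training set. The vector $y_i\in\{0,1\}^N$ is the indicator of class $i$. We write $\bar x^i$ for the mean of the clean inputs in class $i$, $\bar x$ for their global mean, and $\langle x,x'\rangle=d^{-1}\sum_kx_kx'_k$. Every clean input $x$, including $x_*$, satisfies
\begin{equation}
\frac1d\sum_kx_k=0,\qquad \frac1d\sum_kx_k^2=1,\qquad \frac1d\sum_kx_k^4\le M
\label{eq:norm}
\end{equation}
for a constant $M$. The first two conditions are the normalization of Ref.~\cite{source}.

The corrupted training features are
\begin{equation}
\tilde x_{k\alpha}=\tau_{k\alpha}x_{k\alpha}+(1-\tau_{k\alpha})u_{k\alpha}.
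\label{eq:noise}
\end{equation}
The $\tau_{k\alpha}\in[0,1]$ are i.i.d.\ with mean $\eps=1-p$, where $p$ is the corruption level. Constant $\tau=\eps$ is \emph{additive noise}, and Bernoulli $\tau$ is \emph{replacement noise}. The $u_{k\alpha}$ are i.i.d.\ and independent of the $\tau$'s, with any nonconstant distribution such that $\E u^4<\infty$. We put $\mu=\E u$ and $v=\E u^2>\mu^2$.

The two fourth-moment conditions justify the central limit approximation of the overlaps, which Ref.~\cite{source} takes as its starting point. That approximation needs some such conditions. The overlap $\langle\tilde x_\alpha,\tilde x_\alpha\rangle$ has infinite variance if $\E u^4=\infty$, and $\langle x_*,\tilde x_\alpha\rangle$ need not be nearly Gaussian if $x_*$ is supported on two features.

Constants in $\Oh(\cdot)$ depend only on the network, the law of $u$, and $M$. Constants in $\Oh_N(\cdot)$ may also depend on $N$. The norm $|\cdot|$ is Euclidean, and $\one$ is the all-ones vector.

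\subsection{The kernel at pure noise}

The network has depth $L$, weight variance $C_w>0$, and bias variance $C_b\ge0$. Its activation $\sigma$ is nonconstant and locally absolutely continuous, and $\sigma,\sigma'$ are square integrable against every centered Gaussian. This includes ReLU, erf, tanh, GELU, and Swish. For any list of nonzero inputs with overlap matrix $X$, the NTK $\Theta^{(L)}$ is defined by $K^{(1)}_{ab}=\Theta^{(1)}_{ab}=C_b+C_wX_{ab}$ and
\begin{equation}
K^{(\ell+1)}_{ab}=C_b+C_w\E[\sigma(z_a)\sigma(z_b)],\qquad
\Theta^{(\ell+1)}_{ab}=K^{(\ell+1)}_{ab}+C_w\E[\sigma'(z_a)\sigma'(z_b)]\,\Theta^{(\ell)}_{ab},
\label{eq:recursion}
\end{equation}
where $z\sim\mathcal N(0,K^{(\ell)})$. Thus $\Theta^{(L)}_{ab}=\theta(X_{aa},X_{bb},X_{ab})$ for a function $\theta$ that depends on neither $d$ nor $N$.

In our setting, $X_{\alpha\beta}=\langle\tilde x_\alpha,\tilde x_\beta\rangle$, $X_{*\alpha}=\langle x_*,\tilde x_\alpha\rangle$, and $X_{**}=1$. Let $\Theta$ be the $N\times N$ train--train NTK and $h\in\mathbb R^N$ the test--train NTK. As in Ref.~\cite{source}, the class-$i$ logit of the infinitely wide network trained with squared loss is
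\begin{equation}
f_i=y_i\tp\Theta^{-1}h .
\label{eq:predictor}
\end{equation}
Where this is undefined, $f_i$ may be given any value.

At $\eps=0$ the mean overlaps are $X^0_{\alpha\alpha}=v$, $X^0_{\alpha\beta}=\mu^2$ for $\alpha\ne\beta$, and $X^0_{*\alpha}=0$. Define four numbers, all independent of $N$, $d$, and the data:
\begin{equation}
s=\theta(v,v,\mu^2),\qquad r=\theta(v,v,v)-s,\qquad \theta_*=\theta(1,v,0),\qquad T=\partial_t\theta(1,v,t)\big|_{t=0}.
\end{equation}
At $X=X^0$ the kernels are $\Theta_0=rI+s\one\one\tp$ and $h_0=\theta_*\one$. The following lemma, proved in Appendix~\ref{app:kernel}, is all that we use about the network.

\begin{lemma}
The entries of $\Theta$ and $h$ are smooth functions of $X$ near $X^0$. Moreover $r>0$, $s\ge C_b$, and $T\ge0$ if $v=1$.
\end{lemma}

In particular $s>0$ whenever $C_b>0$. If $C_b=0$, we exclude the degenerate case $s=0$, as does Ref.~\cite{source}.

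\section{Analytical treatment}\label{sec:analytics}

\subsection{The high-noise centroid rule}

By the \emph{high-noise limit} we mean $\eps\to0$ and $d\to\infty$ at any relative rate, with $N$ arbitrary but fixed, along any sequence of datasets obeying Eq.~\eqref{eq:norm}. The main result of Ref.~\cite{source}, with its approximation made precise, is the following.

\begin{theorem}
For every depth, activation, and corruption model of Sec.~\ref{sec:setup},
\begin{equation}
f_i=b+\sqrt{\frac{N/C}{d}}\;\zeta_i+B\,\frac{\eps N}{C}\,\langle x_*,\bar x^i-\bar x\rangle+R_i ,
\label{eq:main}
\end{equation}
where the terms have the following properties.
\begin{enumerate}
\item[(a)] The coefficient $B=T/r$ depends only on the network and on $\mu$ and $v$. It is nonnegative if $v=1$.
\item[(b)] The offset $b=n\theta_*/(r+Ns)+\Oh(\eps)$ is deterministic and is the same for all classes.
\item[(c)] Each $\zeta_i$ has mean zero. In the high-noise limit, $(\zeta_i)$ converges in law, and with its covariance, to $(A\hat\xi_i)$, where the $\hat\xi_i$ are jointly Gaussian with mean zero, unit variance, and equal correlations. The amplitude $A$ is independent of the class and of the data, and
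\begin{equation}
(1-1/C)\,B^2\Var(u)\le A^2=\Oh(1).
\label{eq:A}
\end{equation}
\item[(d)] The remainder is of second order: $\E\min(1,|R_i|)=\Oh_N(\eps^2+1/d)$.
\end{enumerate}
\end{theorem}

The truncation in (d) allows for the rare event that $\Theta$ is nearly singular. By Markov's inequality, (d) implies that $R_i$ is of order $\eps^2+1/d$ in probability.

\subsection{Mean and fluctuation of the overlaps}

Put $\Delta=X-X^0$ and $\tilde\Delta=\Delta-\E\Delta$. Equations~\eqref{eq:norm} and~\eqref{eq:noise} give, for $\alpha\neq\beta$,
\begin{equation}
\E X_{*\alpha}=\eps\langle x_*,x_\alpha\rangle,\qquad
\E X_{\alpha\alpha}=\E\tau^2+v\,\E(1-\tau)^2,\qquad
\E X_{\alpha\beta}=(1-\eps)^2\mu^2+\eps^2\langle x_\alpha,x_\beta\rangle .
\label{eq:means}
\end{equation}
So every entry of $\E\Delta$ is $\Oh(\eps)$. Up to entries of size at most $\eps^2$, its train--train block is invariant under relabeling of the examples.

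For the fluctuation, let $X^u$ be the overlaps computed with $u$ in place of $\tilde x$. We have $|\tilde x-u|\le\tau(|x|+|u|)$, $|\tilde x|\le|x|+|u|$, and $\E\tau^2\le\eps$. By the fourth-moment bounds, each entry of $X-X^u$ is therefore an average of $d$ independent terms whose mean squares average to $\Oh(\eps)$. Its variance is $\Oh(\eps/d)$.

In turn, $X^u-X^0$ is the average over $k$ of the independent centered arrays with entries
\[
u_{k\alpha}u_{k\beta}-X^0_{\alpha\beta}\qquad\text{and}\qquad x_{k*}(u_{k\alpha}-\mu).
\]
Apart from the weights $x_{k*}$, these arrays are identically distributed and square integrable. The weights have mean $0$ and mean square $1$, so the covariance of $\sqrt d\,(X^u-X^0)$ depends on neither $d$ nor the data. They also satisfy $\max_k|x_{k*}|\le(Md)^{1/4}=o(\sqrt d)$, which gives Lindeberg's condition. The central limit theorem~\cite[Prop.~2.27]{vaart} applies, and we conclude that
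\begin{equation}
\E|\Delta|^2=\Oh_N(\eps^2+1/d),\qquad \sqrt d\,\tilde\Delta\to\eta ,
\label{eq:clt}
\end{equation}
the convergence holding in law and in covariance in the high-noise limit. Here $\eta$ is a centered Gaussian array with entries of variance $\Oh(1)$. Its law is independent of the data and invariant under relabeling of the examples. The entries $\eta_{*\alpha}$ have variance $\Var(u)$ and are mutually uncorrelated. They are also uncorrelated with the train--train entries, because $\sum_kx_{k*}=0$.

\subsection{Derivation of the rule}\label{sec:proof}

\emph{The residual.} At $X^0$ the regression weights $\Theta^{-1}h$ all equal $\omega=\theta_*/(r+Ns)$. We measure the failure of these weights at the actual overlaps by
\begin{equation}
\rho=h-\omega\,\Theta\one,\qquad\text{so that}\qquad f_i=n\omega+y_i\tp\Theta^{-1}\rho
\label{eq:residual}
\end{equation}
exactly. Let $\dot\rho[\Delta]$ be the linear part of $\rho$ at $X^0$. Since $\rho$ vanishes at $X^0$, the variation of $\Theta^{-1}$ does not contribute at first order. Taylor's theorem gives
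\begin{equation}
\min\bigl(1,\bigl|f_i-n\omega-a_i\tp\dot\rho[\Delta]\bigr|\bigr)=\Oh_N(|\Delta|^2),
\qquad
a_i=\Theta_0^{-1}y_i=\frac{y_i-\one/C}{r}+\frac{\one}{C(r+Ns)} .
\label{eq:taylor}
\end{equation}
Indeed, $f_i$ is smooth on a small closed ball about $X^0$ because $\Theta_0$ is invertible, and outside that ball the bound is trivial.

We do not need to compute $\dot\rho$. It has the form
\begin{equation}
\dot\rho_\alpha[\Delta]=T\Delta_{*\alpha}+\lambda_\alpha[\Delta],
\label{eq:linear}
\end{equation}
where the linear form $\lambda_\alpha$ involves only train--train overlaps. Relabeling the examples permutes the $\lambda_\alpha$ accordingly. The absolute values of the coefficients of $\lambda_\alpha$ sum to $\Oh(1)$, since each kernel entry depends on at most three overlaps and $N|\omega|\le|\theta_*|/s$. We now insert the two parts of $\Delta=\E\Delta+\tilde\Delta$.

\emph{The signal.} By Eqs.~\eqref{eq:means} and~\eqref{eq:linear},
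\[
\dot\rho_\alpha[\E\Delta]=\eps T\langle x_*,x_\alpha\rangle+c+\Oh(\eps^2),
\]
where $c=\Oh(\eps)$ does not depend on $\alpha$. The first part of $a_i$ sums to zero, so it removes $c$ and contributes
\[
\frac{\eps T}{r}\sum_\alpha\Bigl(y_{i\alpha}-\frac1C\Bigr)\langle x_*,x_\alpha\rangle+\Oh(N\eps^2)
=B\,\eps n\,\langle x_*,\bar x^i-\bar x\rangle+\Oh(N\eps^2).
\]
The second part of $a_i$ contributes a class-independent $\Oh(\eps)$, which we add to $n\omega$ to define $b$. Set $\zeta_i=\sqrt{d/n}\;a_i\tp\dot\rho[\tilde\Delta]$, which has mean zero. Then Eqs.~\eqref{eq:clt} and~\eqref{eq:taylor} give Eq.~\eqref{eq:main} with (b) and (d). Part (a) follows from the Lemma.

\emph{The fluctuation.} By Eq.~\eqref{eq:clt}, $(\zeta_i)$ converges to $(a_i\tp g/\sqrt n)$, where $g=\dot\rho[\eta]$. The Gaussian vector $g$ is exchangeable, and its entries have variance $\Oh(1)$. Hence
\begin{equation}
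\Cov(g)=\gamma I+\gamma'\one\one\tp,\qquad \gamma,\gamma'=\Oh(1),
\label{eq:exchangeable}
\end{equation}
and so
\begin{equation}
\Cov(a_i\tp g,a_j\tp g)=\gamma\,a_i\tp a_j+\gamma'(\one\tp a_i)(\one\tp a_j).
\label{eq:cov}
\end{equation}
This depends on the classes only through whether $i=j$. Call its diagonal value $nA^2$. Since $|a_i|^2\le n/r^2$ and $\one\tp a_i=n/(r+Ns)\le1/s$, we have $A=\Oh(1)$. The two terms of Eq.~\eqref{eq:linear} are uncorrelated when evaluated on $\eta$. Keeping only the first gives
\[
nA^2\ge T^2\Var(u)\,|a_i|^2\ge n(1-1/C)B^2\Var(u).
\]
This proves (c) and completes the proof of the Theorem.\qed

\subsection{Decision rule and signal-to-noise ratio}

At leading order, the only class-dependent term of Eq.~\eqref{eq:main} with nonzero mean is the centroid term. For $B>0$ it selects
\begin{equation}
i^\star=\arg\max_i\,\langle x_*,\bar x^i-\bar x\rangle ,
\label{eq:rule}
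\end{equation}
and for $B<0$ it selects the $\arg\min$. If $B\ne0$, Eq.~\eqref{eq:A} bounds $A/|B|$ above and below independently of $N$ and $C$. For a given nonzero centroid score, the squared signal divided by the variance of the Gaussian term is therefore of order
\begin{equation}
\mathrm{SNR}\sim(1-p)^2\,d\,N/C ,
\end{equation}
the scaling law of Ref.~\cite{source}.

The remainder bound also controls individual noise realizations. Let $\eps\to0$ with $\eps^2d\to\infty$. Then (c) and (d) show that $(f_i-b)/\eps-Bn\langle x_*,\bar x^i-\bar x\rangle\to0$ in probability. If $B>0$ and the two largest centroid scores stay a fixed distance apart, the network chooses $i^\star$ with probability tending to one.

\section{Discussion and outlook}\label{sec:discussion}

Depth and activation enter the proof only through the Lemma, and the corruption model enters only through Eqs.~\eqref{eq:means} and~\eqref{eq:clt}. This is why the rule is universal. The same proof applies to any kernel $\theta(X_{aa},X_{bb},X_{ab})$ whose entries are smooth near $X^0$ and which has $r,s>0$.

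Other variants need no new argument. For classes of unequal sizes $n_i$, replace $n$ by $n_i$ and $1/C$ by $n_i/N$ in Eqs.~\eqref{eq:residual} and~\eqref{eq:taylor}. The signal becomes $B\eps n_i\langle x_*,\bar x^i-\bar x\rangle$, the offset becomes proportional to $n_i$, and Eq.~\eqref{eq:cov} still gives the covariance. For unnormalized data with $x_*\neq0$, Eq.~\eqref{eq:taylor} holds at the corresponding pure-noise overlaps and gives the general first-order response. If the noise has only two finite moments, the residual and signal steps are unchanged, and $\tilde\Delta\to0$ in probability by the law of large numbers. The centroid term then persists, although the fluctuation need not be Gaussian.

Like the expansion of Ref.~\cite{source}, the Theorem concerns infinite width and does not claim convergence uniformly in $N$. The experiments reported there find the centroid rule also at finite width and for $N>d$. The identity~\eqref{eq:residual} is exact at all sample sizes, and it may be a useful starting point for the regime $N>d$.

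\appendix

\section{Smoothness of the NTK and sign of the centroid coefficient}\label{app:kernel}

We prove the Lemma. Matrices of second moments are positive semidefinite, and so are entrywise products of positive semidefinite matrices. For any list of inputs, Eq.~\eqref{eq:recursion} therefore gives
\begin{equation}
\Theta^{(\ell)}\succeq K^{(\ell)}\succeq C_b\one\one\tp
\label{eq:psd}
\end{equation}
at every layer.

\emph{Smoothness and $r>0$.} Consider two inputs whose $2\times2$ overlap matrix is positive definite, as is the case for every pair at $X^0$. Then $K^{(1)}$ is positive definite. If $K^{(\ell)}$ is positive definite, then $(z_1,z_2)$ has a positive density on the plane. Since $\sigma$ is continuous and nonconstant, no nontrivial linear combination of $\sigma(z_1)$ and $\sigma(z_2)$ vanishes almost surely. Hence $K^{(\ell+1)}$ is positive definite too. By Eq.~\eqref{eq:psd}, so is $\Theta^{(L)}$. For two training inputs at $X^0$, one of its eigenvalues is $r$, so $r>0$.

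The expectations in Eq.~\eqref{eq:recursion} are integrals of fixed functions against this Gaussian density. Every derivative of the density with respect to $K^{(\ell)}$ is bounded, locally uniformly in $K^{(\ell)}$, by $c_1e^{-c_2|z|^2}$ with $c_1,c_2>0$. Our integrability assumption thus permits differentiation under the integral, with no further derivatives falling on $\sigma$. Each layer is a smooth map, and so is their composition.

\emph{The bound $s\ge C_b$.} Since $\theta$ does not depend on the dimension, we may apply Eq.~\eqref{eq:psd} to any number $m$ of inputs with overlap matrix $(v-\mu^2)I+\mu^2\one\one\tp$. Testing against $\one$ gives $mr+m^2(s-C_b)\ge0$. Now let $m\to\infty$.

\emph{The sign of $T$.} Let $v=1$ and $\kappa(t)=\theta(1,1,t)$. For $0<t<1$, take $m$ inputs of unit norm and mutual overlap $t$, together with their $m$ negatives. Test Eq.~\eqref{eq:psd} against the vector equal to $+1$ on the former and $-1$ on the latter:
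\[
2m\,[\kappa(1)-\kappa(-1)]+2m(m-1)\,[\kappa(t)-\kappa(-t)]\ge0 .
\]
Letting $m\to\infty$ gives $\kappa(t)\ge\kappa(-t)$. Letting $t\to0$ then gives $T=\kappa'(0)\ge0$.\qed

\section{Dependence of the error terms on the training-set size}\label{app:errors}

Appendix C of Ref.~\cite{source} lists the terms omitted from its expansion as
\begin{equation}
\Oh(\eps N^0)+\Oh_N(\eps^2)+\Oh(N^0/\sqrt d)+\Oh(\eps N/\sqrt d)+\Oh(N/d),
\label{eq:list}
\end{equation}
where we write $\Oh_N$ for the one term whose dependence on $N$ is not tracked there.

The Theorem already gives this accuracy in the high-noise limit. The correction to $b$ is the first term. By (c), the $\zeta_i$ can be coupled to exactly Gaussian variables $A\hat\xi_i$ so that the differences tend to zero in probability. This substitution changes $f_i$ by $o(d^{-1/2})$. By (d), $R_i=o(\eps+d^{-1/2})$ in probability. Both errors are eventually smaller than the sum of the first and third terms of Eq.~\eqref{eq:list}.

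Reference~\cite{source} does not derive the power of $N$ in the last term. For completeness, we show that it too follows from exchangeability. We claim that, with probability tending to one in the high-noise limit,
\begin{equation}
|R_i|\le Z/d+\Oh_N(\eps^2),
\label{eq:second}
\end{equation}
where $Z\geq0$ converges in law to a variable of mean $\Oh(N)$.

Write $a=a_i$. Its entries and their sum are $\Oh(1)$. By Eq.~\eqref{eq:residual}, the quadratic Taylor term of $f_i$ is
\[
Q=a\tp\rho^{(2)}-(\dot\Theta a)\tp\Theta_0^{-1}\dot\rho ,
\]
where $\dot\Theta$ is the linear part of $\Theta$ and $\rho^{(2)}$ is the quadratic part of $\rho$. Near $X^0$ we have $R_i=Q[\tilde\Delta]+\Oh_N(\eps^2+\eps|\tilde\Delta|+|\tilde\Delta|^3)$. Apply the arithmetic--geometric mean inequality to the mixed term, and use $\tilde\Delta\to0$ for the cubic one. This gives Eq.~\eqref{eq:second} with
\[
Z=d\,|Q[\tilde\Delta]|+d\,|\tilde\Delta|^2/N\;\to\;|Q[\eta]|+|\eta|^2/N .
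\]
The means of $|\eta|^2/N$ and $|a\tp\rho^{(2)}[\eta]|$ are $\Oh(N)$, the latter because $N|\omega|=\Oh(1)$.

It remains to bound $U\tp V$ for the jointly Gaussian vectors $U=\dot\Theta[\eta]a$ and $V=\Theta_0^{-1}g$. By Eq.~\eqref{eq:exchangeable}, the eigenvalues of $\Cov(V)$ are $\gamma/r^2$ and $(\gamma+N\gamma')/(r+Ns)^2$, both $\Oh(1)$. The entries of $\dot\Theta[\eta]$ have variance $\Oh(1)$, and the off-diagonal entries in each row are exchangeable. As in Eq.~\eqref{eq:cov}, this gives $\E U_\alpha^2=\Oh(N)$. Wick's formula now yields
\[
\Var(U\tp V)\le2\,\|\Cov(V)\|_{\mathrm{op}}\,\E|U|^2=\Oh(N^2).
\]
Finally, the vector $\E[\dot\Theta[\eta]V]$ has entries of size $\Oh(N)$, and they are equal by symmetry. Hence $\E[U\tp V]=\Oh(N)\,\one\tp a=\Oh(N)$. Thus $\E|U\tp V|=\Oh(N)$, which proves the claim.

\end{document}
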